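# IDENTIFIABILITY OF THE TRAINING SET FROM ALIGNMENT AND LOCAL ELASTICITY IN TWO-LAYER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After one gradient step, the Alignment and Elasticity scores of an unseen class are approximated by formulas that involve the training set through a single vector. We ask what the scores themselves know about the training set, and whether they know the same thing. For wide two-layer networks with analytic activations, we prove that Alignment on any open family of unseen Gaussian classes determines every training sample and label, up to a global label flip and sign changes that preserve the gradient. The training set may have any size, and no weights or predictions are observed. In particular, Alignment always determines Elasticity. The converse holds if and only if $\sigma'(t)^2+\sigma'(-t)^2$ is not constant, that is, if and only if the average metric of the untrained network varies with the input. For $n$ samples in dimension $d$, order $nd$ unseen classes are necessary and sufficient. Finally, individual samples are visible at leading order in the proportional regime. Seven Elasticity measurements on a single network decide whether a point was trained on, with vanishing error, which no test based on train-unseen similarity can do.

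## 1 INTRODUCTION

Training changes the features of inputs that the network has never seen. *Alignment* measures how strongly the features of one unseen class agree, and *Local Elasticity* measures how far they have moved. The paper *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks*, cited below as [ALE], studies both after one gradient step. It concludes that they emerge under the same condition. In its approximate formulas, the training set enters only through the data-label covariance $\beta$, most importantly through the *train-unseen similarity* $|\beta^\top\mu|$, where $\mu$ is the unseen mean.

This agreement calls for an explanation. Alignment is a property of the trained network alone, while Elasticity compares each neuron with its own initial state. We therefore ask *three questions*. First, does either score determine the other? Second, how much of the training set survives in them beyond $\beta$? Third, is Elasticity local in the literal sense, so that it singles out individual training samples?

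One might expect little to survive, since both scores sum over neurons, average over the initialization, and discard the sign of the gradient. We show that essentially the whole training set survives.

### 1.1 RELATED WORKS

**Features after One Step** Ba et al. (2022) approximate the first gradient by a rank-one matrix, and Moniri et al. (2024) and Cui et al. (2024) describe the resulting features. Sonthalia et al. (2025) find a second component for spiked data. Lobo et al. (2026) expand the trained kernel along a fixed spike direction. Their leading correction has the form of our $k(x,x')$ below with a constant gradient field. We retain the dependence of the gradient on the neuron, because the individual samples are stored there.

**Alignment and Local Elasticity** He & Su (2020) introduced Local Elasticity for predictions. We use the feature-level scores of [ALE]. Yoo et al. (2025) extend that analysis to separability and to several training classes, with one vector $\beta$ for each pair of classes. These are the closest works. They compute approximate scores from the training set, and we know of no work on the inverse problem.

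**Reconstruction and Membership Inference** Training data have been reconstructed from weights (Haim et al., 2022; Iurada et al., 2025; Shen et al., 2026), from a gradient at known weights (Wang et al., 2023), and from predictions of kernel methods (Barzilai et al., 2025). Smorodinsky et al. (2024) prove membership guarantees for trained shallow networks, and Ranjan et al. (2026) use feature drift as an empirical membership signal. Our observations contain no weights, gradients or predictions. They are averages of quadratic expressions in the gradient, so inverting them is a phase retrieval problem. Unlike Wang et al. (2023), we need no linear independence and no bound on the number of samples, but we give no efficient reconstruction algorithm.

### 1.2 OVERVIEW

Let $F_0$ and $F$ be the features before and after the step, $\theta$ the random initialization, and $c$ an unseen class. The following definitions are from [ALE].

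**Definition 1.1** (Alignment score)**.** $\mathrm{Al}(c)\triangleq\mathbb E_{x,x'\sim c,\theta}[F(x)^\top F(x')]$, with $x,x'$ independent. We write $\mathrm{Al}_0(c)$ for its initial value, which does not depend on the training set.

**Definition 1.2** (Elasticity score)**.** $\mathrm{El}(c)\triangleq\mathbb E_{x\sim c,\theta}\|F(x)-F_0(x)\|^2$.

**Theorem 1.3** (Informal version of Theorems 4.2, 4.3 and 5.3)**.** *In the wide limit, Alignment determines the training set up to signs, and hence determines Elasticity. Elasticity determines Alignment for all training sets exactly when $\sigma'(t)^2+\sigma'(-t)^2$ is not constant. For the usual smooth activations in the proportional regime, a linear combination of seven Elasticity values along the line through a sample $x$ converges to the indicator that $x$ was trained on.*

Section 3 shows that both scores evaluate one linear functional, and that this functional determines the gradient up to sign. Section 4 gives the identifiability theorems and an exact formula for ReLU. Section 5 treats the proportional regime.

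## 2 PROBLEM STATEMENTS

**Notations** We use $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb E_w$ for the uniform average over $\mathbb S^{d-1}$. The even and odd parts of a function or measure $f$ are $f_+$ and $f_-$. For $f:\mathbb R\to\mathbb R$ and $x\in\mathbb R^d$, put $f_x(w)\triangleq f(w^\top x)$. A tilde marks objects belonging to a second training set. The constant $C$ may vary between occurrences.

### 2.1 PROBLEM SETTINGS

**Training Data** A training set is any finite list $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ with $x_i\in\mathbb R^d\setminus\{0\}$ and $y_i\in\{\pm1\}$. It is *reduced* if $x_i\ne\pm x_j$ for $i\ne j$. Define

$$\nu\triangleq\frac1n\sum_i y_i\delta_{x_i},\qquad \beta\triangleq\frac1n\sum_i y_ix_i,\qquad g(w)\triangleq\frac1n\sum_i y_i\,\sigma'(w^\top x_i)\,x_i .$$

We call $g$ the *gradient field*. Our $\beta$ is $\sqrt N$ times that of [ALE], where $N$ is the width.

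**Evaluation Data** Unseen classes are Gaussians $\mathcal N(\mu,\Sigma)$, parametrized by $\Omega\triangleq\{(\mu,\Sigma):\Sigma\succ0\}$. We also use point masses, for which $\Sigma=0$.

**Network Structure** We use the model of [ALE]. The columns $w_1,\dots,w_N$ of $W_0$ are uniform on $\mathbb S^{d-1}$, the heads are $a_1,a_2\sim\mathcal N(0,I_N/N)$, and all are independent. The features are $F_0(x)=\sigma(W_0^\top x)$ and $F(x)=\sigma(W^\top x)$. The initial outputs are $f_l(x)=a_l^\top F_0(x)/\sqrt N$, with targets $y$ for $l=1$ and $-y$ for $l=2$.

**Optimization Problem** One gradient step of size $\eta\sqrt N$ on the squared loss moves $w_j$ by

$$\Delta_j=\eta\alpha_j\,g(w_j)-\eta R_j,\qquad R_j\triangleq\sum_{l=1}^2\frac{a_l[j]}{n}\sum_i f_l(x_i)\,\sigma'(w_j^\top x_i)\,x_i, \tag{1}$$

where $\alpha_j\triangleq a_1[j]-a_2[j]\sim\mathcal N(0,2/N)$. We take $1\le\eta=o(\sqrt N)$, which includes the learning rate exponents of [ALE].

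**Assumption 2.1** (Activation Function)**.** *The function $\sigma$ is real analytic and not affine, and each derivative $\sigma^{(j)}$, $j\ge1$, is bounded.*

This assumption is in force everywhere except in Proposition 4.5. It implies linear growth, so each of $\sigma_+,\sigma_-$ is either affine or not a polynomial, and at least one is not a polynomial.

**Definition 2.2** (Flat activation)**.** We call $\sigma$ *flat* if $\sigma'(t)^2+\sigma'(-t)^2$ is constant.

Tanh, sigmoid, erf, sine, softplus, GELU and SiLU satisfy Assumption 2.1 and are not flat. The activation $\sin t+\cos t-e^{-1/2}$ is flat, and it satisfies both our assumption and that of [ALE]. ReLU is flat away from $0$.

**Note 2.3** (Geometric meaning)**.** *The average metric pulled back by $F_0$ (see Zavatone-Veth et al., 2023) is $N\,\mathbb E_w[\sigma'(w^\top x)^2ww^\top]$. It is independent of $x$ exactly when $\sigma$ is flat. One direction follows from the symmetry $w\mapsto-w$, and the other from the Taylor expansion of its trace at $x=0$.*

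## 3 ANALYSIS OF THE SCORES AFTER ONE STEP

### 3.1 A FUNCTIONAL COMMON TO BOTH SCORES

For smooth $\phi:\mathbb R^d\to\mathbb R$, define

$$\Lambda(\phi)\triangleq\mathbb E_w\big[g(w)^\top\nabla^2\phi(w)\,g(w)\big].$$

Choose $S$ with $S''=\sigma'^2$, and put

$$k(x,x')\triangleq\tfrac12\Lambda(\sigma_x\sigma_{x'}),\qquad \mathcal E(x)\triangleq\Lambda(S_x)=\mathbb E_w\big[\sigma'(w^\top x)^2\,(x^\top g(w))^2\big]. \tag{2}$$

**Proposition 3.1** (Limiting scores)**.** *Fix $\mathcal D$ and a class $c$. As $N\to\infty$,*

$$\frac{\mathrm{Al}(c)-\mathrm{Al}_0(c)}{2\eta^2}\to\mathcal A(c)\triangleq\mathbb E_{x,x'\sim c}\,k(x,x'),\qquad \frac{\mathrm{El}(c)}{2\eta^2}\to\mathcal E(c)\triangleq\mathbb E_{x\sim c}\,\mathcal E(x),$$

*with errors $O(\eta/\sqrt N)$.*

The proof is in Appendix B. This proposition explains why the two phenomena occur together. To leading order, the step has mean zero over the heads, so it acts as a martingale increment. The expected squared displacement can then be read from the distribution of the trained neurons, without pairing them with their initial states. The same use of Itô's formula underlies the replication of variance swaps (Neuberger, 1994).

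### 3.2 FROM THE SCORES TO THE FUNCTIONAL

The network has no biases, so along a line the scores test $\Lambda$ only against dilations of fixed functions. The next lemma, a Mellin transform argument in the spirit of Wiener (1932), shows when dilations suffice.

**Lemma 3.2** (Dilations)**.** *Let $\omega$ be real analytic on $\mathbb R$ with polynomial growth. Let $\lambda$ be a finite signed measure with all absolute moments finite and no atom at $0$. Suppose $\int\omega(rs)\,d\lambda(s)=0$ for all $r\ne0$. If $\omega_+$ is not a polynomial, then $\lambda_+=0$. If $\omega_-$ is not a polynomial, then $\lambda_-=0$.*

**Proposition 3.3.** *Let $U\subset\Omega$ be nonempty and open. Suppose that either (a) $\mathcal A=\tilde{\mathcal A}$ on $U$, or (b) $\mathcal E=\tilde{\mathcal E}$ on $U$ and $\sigma$ is not flat. Then $\Lambda=\tilde\Lambda$ on all polynomials.*

Both statements are proved in Appendix C.

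### 3.3 FROM THE FUNCTIONAL TO THE SAMPLES

The functional $\Lambda$ tests $gg^\top$ only against Hessians, so it does not reveal this matrix directly. However, the neurons start on a sphere, and a test function vanishing to second order there isolates one entry.

**Lemma 3.4** (Radial component)**.** *Let $d\ge2$ and $h(w)\triangleq w^\top g(w)$. If $\Lambda=\tilde\Lambda$ on polynomials, then $h=\varepsilon\tilde h$ on $\mathbb S^{d-1}$ for a single sign $\varepsilon$.*

*Proof.* For a polynomial $\chi$, take $\phi(w)=(\|w\|^2-1)^2\chi(w)$. On the sphere, $\nabla^2\phi=8\chi\,ww^\top$, so $\Lambda(\phi)=8\,\mathbb E_w[\chi h^2]$. Polynomials are dense in the continuous functions on the sphere, so $(h-\tilde h)(h+\tilde h)=0$ there. Both factors are analytic and the sphere is connected. Hence one factor vanishes identically. $\square$

The radial component in turn determines the samples.

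**Lemma 3.5** (Radial uniqueness)**.** *Let $d\ge3$, let $\zeta$ be a finitely supported signed measure on $\mathbb R^d\setminus\{0\}$, and put $g_\zeta(w)=\int\sigma'(w^\top x)\,x\,d\zeta(x)$. If $w^\top g_\zeta(w)=0$ on $\mathbb S^{d-1}$, then $g_\zeta\equiv0$. Moreover, $\zeta_+=0$ if $\sigma_+$ is not affine, and $\zeta_-=0$ if $\sigma_-$ is not affine.*

The proof is in Appendix D.

## 4 IDENTIFIABILITY FROM ALIGNMENT AND LOCAL ELASTICITY

**Condition 4.1.** *The dimension is $d\ge3$, the training sets $\mathcal D,\tilde{\mathcal D}$ have arbitrary sizes, and $U\subset\Omega$ is nonempty and open.*

The family $U$ may be arbitrarily small and arbitrarily far from the training data.

**Theorem 4.2** (Alignment)**.** *Under Condition 4.1, $\mathcal A=\tilde{\mathcal A}$ on $U$ if and only if $g\equiv\tilde g$ or $g\equiv-\tilde g$. In that case $\mathcal E=\tilde{\mathcal E}$ on every class. If both training sets are also reduced, then $n=\tilde n$. After reordering $\tilde{\mathcal D}$ and possibly negating all its labels, every $i$ then satisfies*

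- *$\tilde x_i=\pm x_i$;*
- *$\tilde y_i=y_i$, if $\sigma_+$ is not affine;*
- *$\tilde y_i\tilde x_i=y_ix_i$, if $\sigma_-$ is not affine.*

*Proof.* If $g\equiv\pm\tilde g$, both scores agree by (2). Conversely, Proposition 3.3 and Lemma 3.4 give $h=\varepsilon\tilde h$. Negating the labels of $\tilde{\mathcal D}$ if necessary, assume $\varepsilon=1$. Lemma 3.5 with $\zeta=\nu-\tilde\nu$ gives $g\equiv\tilde g$. It also gives $\nu_+=\tilde\nu_+$ if $\sigma_+$ is not affine, and $\nu_-=\tilde\nu_-$ if $\sigma_-$ is not affine. At least one case applies. For a reduced set, the $2n$ atoms in each of

$$\nu_+=\frac1{2n}\sum_iy_i(\delta_{x_i}+\delta_{-x_i}),\qquad \nu_-=\frac1{2n}\sum_i(\delta_{y_ix_i}-\delta_{-y_ix_i})$$

are distinct. Comparing atoms proves the remaining claims. $\square$

**Theorem 4.3** (Local Elasticity)**.** *Assume Condition 4.1.*

*(i) If $\sigma$ is not flat, Theorem 4.2 holds with $\mathcal A$ and $\mathcal E$ interchanged.*

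*(ii) Let $\sigma$ be flat, let $n=2m>d+1$, and consider the symmetric training sets $\{(z_i,1),(-z_i,-1)\}_{i\le m}$. Almost every $z\in\mathbb R^{md}$ lies on a manifold of dimension at least $d(n-d-1)/2$ whose training sets all have the same $\mathcal E$, while no two have the same $\mathcal A$ on $U$.*

*Consequently, Elasticity determines Alignment if and only if $\sigma$ is not flat.*

*Proof.* See Appendix E. $\square$

Finitely many unseen classes suffice, and their number is optimal up to a constant factor.

**Corollary 4.4** (Number of unseen classes)**.** *Fix $n$ and $d\ge3$. For almost every choice of $2n(d+1)+1$ classes in $\Omega$, the conclusions of Theorem 4.2 hold for all pairs of size-$n$ training sets whose $\mathcal A$ agree on these classes. The same holds for $\mathcal E$ if $\sigma$ is not flat. No choice of fewer than $nd$ classes has this property.*

ReLU is not analytic, but its Elasticity has a closed form, in which the train-unseen similarity plays an exact role.

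**Proposition 4.5** (ReLU)**.** *Let $\sigma(t)=\max(t,0)$ and $d\ge3$. Put $s(w)=\frac1n\sum_iy_i\,\mathrm{sgn}(w^\top x_i)\,x_i$ and $Q=\mathbb E_w[ss^\top]$, and let $\vartheta_i(x)$ be the angle between $x$ and $x_i$. Then $\mathrm{El}(c)/2\eta^2\to\mathbb E_{x\sim c}\,\mathcal E(x)$, where*

$$\mathcal E(x)=\frac18\,x^\top(\beta\beta^\top+Q)\,x+\frac{\beta^\top x}{4n}\sum_iy_i\,(x^\top x_i)\Big(1-\frac{2\vartheta_i(x)}{\pi}\Big). \tag{3}$$

*If $\beta=0$, Elasticity is therefore a quadratic form. If $\beta\ne0$, then among training sets with a given number $n\ge2$ of pairwise non-collinear inputs, $\mathcal E$ determines $\beta$ and all pairs $(\pm x_i,y_i)$, up to a global label flip.*

The corollary and the proposition are proved in Appendix E.

**Note 4.6** (Remaining signs)**.** *The sign ambiguities in Theorem 4.2 belong to the gradient itself. For tanh, the samples $(x,y)$ and $(-x,-y)$ contribute the same term to $g$. If the inputs lie in a known open half-space, only the global label flip remains.*

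**Note 4.7** (Larger learning rates)**.** *Let $\eta=\gamma\sqrt{N/2}$ with $\gamma>0$ fixed. Then $\eta R_j\to0$, and the scores divided by $N$ converge to averages over $w$ and $w+\gamma Zg(w)$, with $Z\sim\mathcal N(0,1)$. These limits are analytic in $\gamma>0$, since $\gamma$ enters only through the density of $\gamma Z$. Their $\gamma^2$ coefficients at $0$ are $\mathcal A$ and $\mathcal E$. Hence a class that distinguishes two given training sets above also distinguishes them for all $\gamma$ outside a discrete set.*

## 5 EMERGENCE OF INDIVIDUAL SAMPLES IN THE PROPORTIONAL REGIME

Section 4 uses exact scores at fixed $d$. It leaves open whether the information beyond $\beta$ becomes negligible as $d$ grows. We now show that it appears at leading order along the lines through the training samples.

**Condition 5.1.** *The activation is not flat, and $\sigma'$ extends meromorphically to $\mathbb C$.*

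All seven non-flat examples in Section 2 satisfy this condition. The idea resembles Richardson extrapolation. Samples nearly orthogonal to $x$ affect a neuron almost polynomially in $w^\top x$, and a suitable combination of scales cancels their contribution.

**Theorem 5.2** (Membership filter)**.** *Assume Condition 5.1 and fix an integer $K\ge1$. There are $L\le2K+1$ scales $r_1,\dots,r_L$ and constants $C,d_0,\epsilon_0>0$, depending only on $\sigma$ and $K$, with the following property. If $d\ge d_0$ and $|\|x\|^2/d-1|\le\epsilon_0$, there are weights $|\gamma_l|\le C$, depending only on $\sigma,K,d,\|x\|$, such that*

$$T(x)\triangleq\frac{n^2}{\|x\|^4}\sum_{l=1}^L\gamma_l\,\mathcal E(r_lx)\quad\text{satisfies}\quad\big|T(x)-\mathbf 1_{x\in\{x_1,\dots,x_n\}}\big|\le C(1+n\delta)^2\delta^K. \tag{4}$$

*This holds for every $\delta\in[d^{-1/2},1]$ and every training set in which $x$ occurs at most once and all other inputs satisfy $\|x_i\|^2\le2d$ and $|x^\top x_i|\le\delta d$.*

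If $\delta=O(\sqrt{\log d/d})$ and $n=O(d^A)$ with $A\ge1$, the error vanishes once $K>4A-2$. Thus a constant number of values of $\mathcal E$ isolates one sample among polynomially many. For $A=1$ we may take $K=3$, and a single finite network suffices.

**Theorem 5.3** (A single network)**.** *Assume Condition 5.1, and let $d\to\infty$ with $n,N=\Theta(d)$ and deterministic labels. Let $x_i=m_{y_i}+z_i$, where $\|m_{\pm1}\|=O(1)$ and all entries of the $z_i$ are independent, centered, uniformly Sub-Gaussian and of variance one. Let $x$ be either $x_1$ or an independent copy of $x_1$. Define $\hat T(x)$ by (4) with $K=3$, replacing each $\mathcal E(r_lx)$ by*

$$\hat{\mathcal E}(r_lx)\triangleq\|F(r_lx)-F_0(r_lx)\|^2/2\eta^2 .$$

*Then $\hat T(x)$ uses at most seven measurements. It converges in probability to $1$ in the first case and to $0$ in the second.*

*Proof.* Both theorems are proved in Appendix F. $\square$

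**Note 5.4** (Comparison with train-unseen similarity)**.** *For Gaussian $z_i$, the mutual information between $x_1$ and $\beta$ is $\frac d2\log\frac n{n-1}$. By the Bretagnolle–Huber inequality, the two error probabilities of any test based on $(x,\beta,\theta)$ sum to at least $\frac12(1-1/n)^{d/2}$, which stays bounded away from zero. This is the familiar limit on detecting an individual from a released mean (Sankararaman et al., 2009). Therefore no formula involving the training set only through $\beta$ captures Elasticity at leading order for both training samples and fresh samples. The approximations of [ALE] and Yoo et al. (2025) concern unseen data.*

## 6 CONCLUSION

Alignment and Local Elasticity evaluate the same functional of the gradient field. Alignment always identifies that field up to sign, and with it the training samples. Elasticity does so for all training sets exactly when the average metric of the untrained network varies with the input. In the proportional regime, Elasticity also contains a local term that identifies individual training samples and is not captured by train-unseen similarity.

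## A LIMITATIONS AND FUTURE WORKS

Section 4 proves uniqueness from exact limiting scores, without a stability bound or an efficient algorithm. Section 5 is quantitative, but it tests a given candidate and requires near-orthogonality. Lemma 3.4 uses both the spherical initialization and the rank-one form of $gg^\top$, so we leave recovery under Gaussian initialization or with many training classes open. We study one gradient step and report no experiments.

## B PROOF OF PROPOSITION 3.1

Constants here depend on $\mathcal D$, $\sigma$ and $c$. Condition on $W_0$. Each $f_l(x_i)$ is a centered Gaussian with variance $O(1/N)$, so Hölder's inequality gives $R_j=O(1/N)$ in every $L^p$. Also,

$$\mathbb E\big[a_l[j]f_l(x_i)\mid W_0\big]=N^{-3/2}\sigma(w_j^\top x_i).$$

By (1), uniformly in $W_0$,

$$\mathbb E[\Delta_j\mid W_0]=O(\eta N^{-3/2}),\qquad \mathbb E[\Delta_j\Delta_j^\top\mid W_0]=\frac{2\eta^2}{N}g(w_j)g(w_j)^\top+O(\eta^2N^{-3/2}),$$

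and $\mathbb E\|\Delta_j\|^p=O((\eta/\sqrt N)^p)$.

Neuron $j$ contributes to the two scores the values of $\sigma_x\sigma_{x'}$ and $(\sigma_x-\sigma_x(w_j))^2$ at $w_j+\Delta_j$. Expand both functions to second order at $w_j$. The second has value and gradient zero there, and Hessian $2\sigma'(w_j^\top x)^2xx^\top$. Both remainders are bounded by a polynomial in $\|x\|,\|x'\|$ times $\|\Delta_j\|^3(1+\|\Delta_j\|)$. Take expectations, sum over $j$, and divide by $2\eta^2$. The second-order terms give (2), and the errors total $O((\eta^{-1}+1+\eta)/\sqrt N)$. $\square$

## C PROOFS FOR SECTION 3.2

*Proof of Lemma 3.2.* Using both $r$ and $-r$, the hypothesis holds for $\omega_+$ and $\omega_-$ separately. Let $p$ be one of these that is not a polynomial. Let $\rho$ be the part of $\lambda$ with the same parity, restricted to $(0,\infty)$. Then $\int p(rs)\,d\rho(s)=0$ for $r>0$, and it suffices to show $\rho=0$.

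Choose an integer $m\ge0$ with $|p(t)|\le C(1+|t|)^m$. Let $P$ be the degree-$m$ Taylor polynomial of $p$ at $0$, and put $q=p-P$. Then $q\not\equiv0$ on $(0,\infty)$, and $|q(t)|\le C\min(t^m,t^{m+1})$ there. The function

$$\int P(rs)\,d\rho(s)=-\int q(rs)\,d\rho(s)$$

is a polynomial in $r$ of degree at most $m$, and it is $O(r^{m+1})$ as $r\downarrow0$. Hence it vanishes. For $m<\operatorname{Re}z<m+1$, Fubini's theorem gives

$$0=\int_0^\infty r^{-z-1}\!\int q(rs)\,d\rho(s)\,dr=\Big(\int_0^\infty q(t)\,t^{-z-1}dt\Big)\Big(\int s^z\,d\rho(s)\Big).$$

Both factors are holomorphic in this strip. By uniqueness of Mellin transforms, the first is not identically zero. Hence the second is, and $\rho=0$. $\square$

*Proof of Proposition 3.3.*

**From classes to points.** In case (a), fix $c_0\in U$. The laws $c\otimes c$ form an exponential family with statistic

$$J(x,x')=(x+x',\;xx^\top+x'x'^\top),$$

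and $U$ corresponds to an open set of natural parameters. The function $k-\tilde k$ has polynomial growth. So the image of $(k-\tilde k)\,dc_0\otimes dc_0$ under $J$ has a Laplace transform that exists and vanishes near $0$. This image measure is therefore zero.

The statistic $J$ determines $x+x'$ and $(x-x')(x-x')^\top$, and hence the unordered pair $\{x,x'\}$. Since $k-\tilde k$ is symmetric, it is a Borel function of $J$. It thus vanishes almost everywhere, and everywhere by continuity. In case (b), the same argument with fixed $\Sigma$ and statistic $x$ gives $\mathcal E(x)=\tilde{\mathcal E}(x)$ for all $x$.

**Reduction to one dimension.** For a unit vector $u$, define a signed measure on $[-1,1]$ by

$$\lambda_u(B)=\mathbb E_w\big[\mathbf 1_{u^\top w\in B}\,\big((u^\top g)^2-(u^\top\tilde g)^2\big)\big].$$

It has no atoms, and for smooth $f:\mathbb R\to\mathbb R$,

$$(\Lambda-\tilde\Lambda)(f_{ru})=r^2\int f''(rs)\,d\lambda_u(s). \tag{5}$$

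The powers $(u^\top w)^m$ span the polynomials, so it suffices to prove $\lambda_u=0$ for every $u$. If $\sigma'$ is even or odd, then so are $g$ and $\tilde g$, and the odd part of $\lambda_u$ vanishes automatically.

**Case (b).** Take $f=S$ in (5) and apply Lemma 3.2 to $\omega=\sigma'^2$. Its even part is bounded and nonconstant, so the even part of $\lambda_u$ vanishes. If $\omega_-\not\equiv0$, then $\omega_-$ is also bounded and nonconstant, so the odd part vanishes too. If $\omega_-\equiv0$, then $\sigma'(t)^2=\sigma'(-t)^2$, and analyticity makes $\sigma'$ even or odd.

**Case (a).** Let $p\in\{\sigma_+,\sigma_-\}$ be a part that is not a polynomial, and let $q\in\{\sigma_+,\sigma_-\}$ be nonzero. Put $f(t)=p(t)q(\ell t)$. The function $f_{ru}$ is a linear combination of the four products $\sigma_{\pm ru}\,\sigma_{\pm\ell ru}$. Since $k=\tilde k$, the left side of (5) is zero.

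For some $\ell\ne0$, the function $f$ is not a polynomial. Otherwise, by linear growth, every such $f$ would have degree at most two. Let $j$ be the order of vanishing of $q$ at $0$. Dividing by $\ell^j$ and letting $\ell\to0$ would show that $t^jp(t)$ is a polynomial. Since $p$ is analytic at $0$, it would then be a polynomial too.

Apply Lemma 3.2 to $\omega=f''$. The choice $q=p$ makes $f$ even, so the even part of $\lambda_u$ vanishes. Taking $q$ to be the other part of $\sigma$ makes $f$ odd, so the odd part vanishes. If that other part is zero, then $\sigma'$ is even or odd and this last step is unnecessary. $\square$

## D PROOF OF LEMMA 3.5

We adapt an argument from the theory of strictly positive definite functions on spheres (Chen et al., 2003). For the Euclidean counterpart, see Pinkus (2013).

Group the atoms of $\zeta$ along distinct lines $\mathbb Ru_1,\dots,\mathbb Ru_L$, with $\|u_l\|=1$. Let $\zeta_l$ be the corresponding measures on $\mathbb R\setminus\{0\}$. Then

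$$g_\zeta(w)=\sum_lb_l(u_l^\top w)\,u_l,\qquad b_l(t)\triangleq\int r\,\sigma'(rt)\,d\zeta_l(r),$$

and each $b_l$ is bounded and analytic. With $\psi_l(t)=t\,b_l(t)$, the hypothesis reads $\sum_l\psi_l(u_l^\top w)=0$ on the sphere.

Expand $\psi_l=\sum_m\hat\psi_{l,m}P_m$ in the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_m(1)=1$. The function $P_m(u_l^\top w)$ is a spherical harmonic of degree $m$. Projecting onto that degree and evaluating at $w=u_{l'}$ gives

$$\sum_l\hat\psi_{l,m}\,P_m(u_l^\top u_{l'})=0\qquad\text{for all } l',m.$$

Laplace's integral formula states that $P_m(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,V)^m$, where $V$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. Since $d\ge3$, we have $|V|<1$ almost surely, so $P_m(t)\to0$ for $|t|<1$. The matrix $[P_m(u_l^\top u_{l'})]$ therefore tends to the identity, and $\hat\psi_{l,m}=0$ for all large $m$.

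Thus $\psi_l$ is a polynomial on $[-1,1]$, and on $\mathbb R$ by analyticity. So $b_l$ is a bounded polynomial, hence constant. It follows that $g_\zeta$ is a constant vector orthogonal to every unit vector, which gives $g_\zeta\equiv0$.

Finally, $0=b_l'(t)=\int\sigma''(rt)\,r^2\,d\zeta_l(r)$ for all $t$. Lemma 3.2, with $\omega=\sigma''$ and $d\lambda=r^2d\zeta_l$, gives the claims about $\zeta_\pm$. $\square$

## E PROOFS FOR SECTION 4

*Proof of Theorem 4.3.* For (i), repeat the proof of Theorem 4.2 using case (b) of Proposition 3.3.

For (ii), write $\sigma'(t)^2+\sigma'(-t)^2=2\kappa$. A symmetric training set has the even gradient field

$$g(w)=\frac1n\sum_{i\le m}\big(\sigma'(w^\top z_i)+\sigma'(-w^\top z_i)\big)z_i .$$

Averaging (2) over $w$ and $-w$ gives

$$\mathcal E(x)=\kappa\,x^\top M(z)\,x,\qquad M(z)\triangleq\mathbb E_w[gg^\top].$$

The map $M$ is analytic from $\mathbb R^{md}$ to a space of dimension $d(d+1)/2$. Outside a null set, its derivative has maximal rank, and this rank is locally constant. The level set through such a point $z$ is locally a manifold of dimension at least $md-d(d+1)/2=d(n-d-1)/2$. Elasticity is constant on it.

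Next, $\sigma_-$ is not affine. Indeed, flatness says $((\sigma_+)')^2+((\sigma_-)')^2=\kappa$. If $(\sigma_-)'$ were constant, then $((\sigma_+)')^2$ would equal its value $0$ at the origin, and $\sigma$ would be affine.

For symmetric sets, $\nu=\nu_-$. The proof of Theorem 4.2 therefore shows that equal Alignment forces $\nu=\pm\tilde\nu$. For almost every $z$, the $2m$ points $\pm z_i$ are distinct. In a small neighborhood of such a $z$, different tuples never satisfy $\nu=\pm\tilde\nu$. Restricting the manifold to this neighborhood completes the proof. $\square$

*Proof of Corollary 4.4.* We use the following theorem of Sontag (2002). Let $\Psi:\mathbb R^r\times\Omega\to\mathbb R$ be real analytic, with $\Omega$ open and connected. Then for almost every $(2r+1)$-tuple in $\Omega$, any two parameters whose values of $\Psi$ agree on the tuple have values that agree on all of $\Omega$.

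Both scores have the form $\mathbb E_w[g^\top H_c(w)g]$, where

$$H_c=\tfrac12\nabla^2(\mathbb E_{x\sim c}\,\sigma_x)^2\qquad\text{or}\qquad H_c=\mathbb E_{x\sim c}[\sigma'(w^\top x)^2xx^\top].$$

Regard the labels as real variables. Locally, and uniformly over the sphere, $g$ extends holomorphically in the samples and labels, and $H_c$ extends holomorphically in $(\mu,\Sigma)$ through the Gaussian density. So Sontag's theorem applies with $r=n(d+1)$, and Theorems 4.2 and 4.3 give the upper bound.

For the lower bound, fix the labels and a small neighborhood of a reduced list of inputs. The stated property would make the vector of scores a continuous injective function on this open subset of $\mathbb R^{nd}$. By invariance of domain, it has at least $nd$ coordinates. $\square$

*Proof of Proposition 4.5.* ReLU is Lipschitz, so the term $R_j=O(1/N)$ is negligible. It is differentiable at $w^\top x$ almost surely when $x\neq0$. Dominated convergence then gives the last expression in (2) as the limit. Substitute $\sigma'=\sigma'^2=(1+\mathrm{sgn})/2$ and $g=(\beta+s)/2$. Terms odd in $w$ vanish, and $\mathbb E_w[\mathrm{sgn}(w^\top x)\,\mathrm{sgn}(w^\top x_i)]=1-2\vartheta_i/\pi$. This proves (3).

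Now suppose $\mathcal E=\tilde{\mathcal E}$ and $\beta\ne0$. The first term of (3) is even in $x$ and the second is odd, so they agree separately. Each summand $(x^\top x_i)(1-2\vartheta_i/\pi)$ is unchanged when $x_i$ is negated. Near $x_i$, the odd term equals an analytic function minus

$$\frac{y_i}{2\pi n}\,(\beta^\top x)\,|x^\top x_i|\,\vartheta_i(x).$$

Here $\vartheta_i$ is $\|x_\perp\|$ times a nonvanishing analytic function, where $x_\perp$ is the component of $x$ orthogonal to $x_i$. If $B$ and $B\|x_\perp\|$ are both analytic near $x_i$, then $B\equiv0$ there, as one sees along lines crossing the axis $\mathbb Rx_i$.

Hence $\tilde{\mathcal D}$ has an input $\tilde x_i$ on the same line, with $\tilde y_i\|\tilde x_i\|\tilde\beta=y_i\|x_i\|\beta$. This matches all $n$ inputs, and gives $\tilde\beta=\tau\beta$ and $\tilde s=s/\tau$ for some $\tau\ne0$. Equality of the even terms becomes

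$$(1-\tau^{-2})\,Q=(\tau^2-1)\,\beta\beta^\top .$$

The range of $Q$ contains the jump of $s$ across each hyperplane $x_i^\perp$, which is a nonzero multiple of $x_i$. So $Q$ has rank at least two, which forces $\tau=\pm1$. Therefore $\|\tilde x_i\|=\|x_i\|$ and $\tilde y_i=\tau y_i$. $\square$

## F PROOFS FOR SECTION 5

*Proof of Theorem 5.2.* Take $\epsilon_0\le1/2$ and put $t=w^\top x$. Let $b=y\|x\|^2/n$ if $x$ is a training input with label $y$, and $b=0$ otherwise. Then

$$x^\top g(w)=b\,\sigma'(t)+\xi,\qquad \xi\triangleq\frac1n\sum_{x_i\ne x}y_i\,(x^\top x_i)\,\sigma'(w^\top x_i).$$

Define $\ell_r(f)\triangleq r^2\,\mathbb E[\sigma'(rt)^2f(t)]$. By (2), $\mathcal E(rx)=\ell_r(H)$, where

$$H(t)=b^2\sigma'(t)^2+2b\,\sigma'(t)\,\mathbb E[\xi\mid t]+\mathbb E[\xi^2\mid t].$$

**Contribution of the other samples.** Let $v$ be uniform on the unit sphere of $x^\perp$ and independent of $t$. We may write

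$$w^\top x_i=\frac{x^\top x_i}{\|x\|^2}\,t+\sqrt{1-t^2/\|x\|^2}\;v^\top x_i .$$

For $|t|\le\|x\|/2$ and $1\le j\le K$, the $j$-th derivative in $t$ is at most $C\delta^j(1+|v^\top x_i|)$ in absolute value, because $\delta\ge d^{-1/2}$. Each moment of $v^\top x_i$ is bounded uniformly in $d$. By the chain and product rules, the functions

$$\mathbb E[\sigma'(w^\top x_i)\mid t]\qquad\text{and}\qquad\mathbb E[\sigma'(w^\top x_i)\,\sigma'(w^\top x_{i'})\mid t]$$

have $j$-th derivatives bounded by $C\delta^j$ on this interval, for $0\le j\le K$. So each differs from its degree-$(K-1)$ Taylor polynomial at $0$ by at most $C(\delta|t|)^K$. This bound also holds for $|t|>\|x\|/2$, since there $\delta|t|\ge1/4$ and the functions are bounded.

The coefficients in $\xi$ have total absolute value at most $\delta d$, and $|b|\le2d/n$. Let $V\triangleq\mathrm{span}\{t^j,\ t^j\sigma'(t):0\le j<K\}$. We conclude that for some $H_0\in V$,

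$$\big|H(t)-b^2\sigma'(t)^2-H_0(t)\big|\le C\,\frac{d^2}{n^2}\,(1+n\delta)^2\,\delta^K|t|^K. \tag{6}$$

**Construction of the filter.** First, $\sigma'^2\notin V$. Otherwise $\sigma'^2=P_1\sigma'+P_2$ on $\mathbb C$ for polynomials $P_1,P_2$, which gives $|\sigma'|\le1+|P_1|+|P_2|$. Then $\sigma'$ has no poles and is a polynomial. Being bounded on $\mathbb R$, it is constant, contrary to Assumption 2.1.

If $\sigma'^2$ is not even, put $V_0=V$. If $\sigma'^2$ is even, then $\sigma'$ is even or odd, so $V$ is the direct sum of its even and odd subspaces. Every $\ell_r$ annihilates the odd subspace, and we let $V_0$ be the even one. In either case, put $V_1=V_0\oplus\mathbb R\sigma'^2$ and $L=\dim V_1\le2K+1$.

Let $\ell_r^\infty$ denote $\ell_r$ with $t\sim\mathcal N(0,1)$. Suppose $f\in V_1$ is annihilated by all $\ell_r^\infty$. Apply Lemma 3.2 with $\omega=\sigma'^2$ and $d\lambda=f\,d\mathcal N(0,1)$. Since $\sigma$ is not flat, $f_+=0$. Also $f_-=0$, by the lemma if $\sigma'^2$ is not even, and by the choice of $V_0$ otherwise. Hence there are $r_1,\dots,r_L$ for which the $\ell^\infty_{r_l}$ form a basis of the dual of $V_1$.

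As $d\to\infty$ and $\|x\|^2/d\to1$, the variable $t$ converges to $\mathcal N(0,1)$ with all moments. For suitable $d_0$ and $\epsilon_0$, the $\ell_{r_l}$ therefore form a basis whose matrix has uniformly bounded inverse. Choose bounded weights such that $\ell=\sum_l\gamma_l\ell_{r_l}$ annihilates $V_0$, and hence $V$, and satisfies $\ell(\sigma'^2)=1$. By (6),

$$|\ell(H)-b^2|\le C\,\frac{d^2}{n^2}(1+n\delta)^2\delta^K .$$

Multiplying by $n^2/\|x\|^4$ proves (4). $\square$

*Proof of Theorem 5.3.* By Bernstein's inequality, Sub-Gaussian tail bounds and a union bound, the hypotheses of Theorem 5.2 hold with probability $1-o(1)$ for $\delta=C\sqrt{\log d/d}$. With $K=3$, the error in (4) is $O(d^{-1/2}\log^{5/2}d)$. On this event $n^2/\|x\|^4$ and the weights are bounded. It therefore suffices to show $\hat{\mathcal E}(rx)-\mathcal E(rx)\to0$ in probability for each fixed $r$.

All $L^p$ norms below are taken over both the data and the initialization. The data matrix $X$ satisfies $\|X\|=O(\sqrt n)$ in every $L^p$. For its centered part this follows from Theorem 4.4.5 of Vershynin (2018), which bounds the norm by $C(\sqrt n+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$. Its mean has Frobenius norm $O(\sqrt n)$.

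Let $I$ index the training inputs other than $x$. Suppose the coefficients $(q_i)_{i\in I}$ are functions of these inputs and of $\theta$, so that $x$ is independent of $\sum_{i\in I}q_ix_i$. For fixed $v$ we have $\|v^\top x\|_{L^p}\le C_p\|v\|$. Conditioning and Hölder's inequality give

$$\Big\|\frac1n\sum_{i\in I}q_i\,x_i^\top x\Big\|_{L^p}\le\frac{C_p}{n}\,\big\|\,\|X\|\,\|q\|\,\big\|_{L^p}\le C_p\max_i\|q_i\|_{L^{2p}} .$$

If $x=x_1$, the remaining term $q_1\|x\|^2/n$ is at most $C_p\|q_1\|_{L^{2p}}$ in $L^p$, again by Hölder's inequality.

Taking $q_i=y_i\sigma'(w_j^\top x_i)$ gives $x^\top g(w_j)=O(1)$ in every $L^p$. Given $W_0$ and the data, $f_l(x_i)$ is a centered Gaussian with variance $\|F_0(x_i)\|^2/N^2$, so it is $O(N^{-1/2})$ in every $L^p$. Taking $q_i=f_l(x_i)\sigma'(w_j^\top x_i)$ then gives $x^\top R_j=O(1/N)$ in every $L^p$. Since $\sigma''$ is bounded, (1) yields

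$$\frac{F(rx)[j]-F_0(rx)[j]}{\eta}=\alpha_j\,r\,\sigma'(rw_j^\top x)\,x^\top g(w_j)+O_{L^2}\Big(\frac{1+\eta}{N}\Big).$$

Consequently, $\hat{\mathcal E}(rx)^{1/2}$ is within $O((1+\eta)/\sqrt N)=o(1)$ in $L^2$ of the square root of

$$\frac1N\sum_{j=1}^N\frac{N\alpha_j^2}{2}\;r^2\sigma'(rw_j^\top x)^2\,\big(x^\top g(w_j)\big)^2 .$$

Given the data and $x$, the summands are i.i.d. with mean $\mathcal E(rx)$, and their unconditional second moments are bounded. The average is therefore $\mathcal E(rx)+O_{\mathbb P}(N^{-1/2})$, with $\mathcal E(rx)=O_{\mathbb P}(1)$. This proves the claim. $\square$
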